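# Decoupling Differential Privacy and Byzantine-Robustness via Gradual Sign-Flipping: The Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much interaction is needed to decouple differential privacy (DP) from Byzantine-robustness in federated learning. When each worker uploads one $\epsilon$-private message, a fraction $\alpha$ of Byzantine workers causes a learning error of order $\alpha/\epsilon$. Verifying the messages does not remove the factor $1/\epsilon$, because a worker can drop out whenever its noise is unfavorable. We show that with $R$ uploads from each of $K$ workers, the optimal error under such dropouts is
$$
\Theta\Big(\min\Big\{1,\ \alpha+\frac{\alpha}{\epsilon\sqrt{R\,\min\{R,\ \ln(\alpha^2K/R)\}}}\Big\}\Big)
$$
for convex Lipschitz costs in dimension $d$ and arbitrary non-i.i.d. data, provided that $K\gtrsim d^2R/\alpha^2$. The upper bound comes from a mechanism that releases one sign gradually, as a stopped random walk. With one-way functions, it holds against arbitrary Byzantine workers of unlimited computing power. The lower bound covers all interactive protocols. We further prove that, at any fixed problem size, a computationally private protocol that beats it yields infinitely-often oblivious transfer. Thus decoupling needs no public-key cryptography when about $1/\epsilon+1/(\epsilon^2\ln K)$ uploads are allowed, and needs it when far fewer are.

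## 1 Introduction

In federated learning, a master node trains a model from the messages of workers who keep their data. The master node may be curious, so regular workers randomize their messages to obtain differential privacy (DP). Some workers may be Byzantine, so the master node must limit the influence of each message. Ideally the two costs would add, and the damage done by an attacker would not depend on the privacy level.

Zhu and Ling [2022] pursue this goal with DP-RSA, in which workers upload randomly flipped signs. Their error bound is additive. However, its privacy guarantee is per iteration, and for small $\epsilon$ it charges about as much as if half of the regular workers were Byzantine. Rescaling the signs by about $1/\epsilon$ removes this charge, but also rescales the attack. Cheu et al. [2021] prove that the resulting error $\alpha/\epsilon$, where $\alpha$ is the Byzantine fraction, is unavoidable for non-interactive protocols. Allouah et al. [2023] exhibit a coupled term for distributed learning.

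The pseudocode of DP-RSA passes the Byzantine messages through the DP mechanism as well, and its authors regard this as immaterial. For sign flipping it matters: a worker who cannot avoid the flip weighs no more than a regular one. The flip can be enforced by zero-knowledge proofs [Bontekoe et al., 2024], but a worker who sees the flipped sign can still withhold it. Ambainis et al. [2004] identify this attack and argue that the outcome must be hidden from the worker. They hide it by public-key techniques, notably oblivious transfer (OT); see also Kato et al. [2021]. Recently, Sun et al. [2026] analyze such dropout attacks on several histogram mechanisms. These works leave open what the best protocol achieves under dropouts, and whether OT is needed.

We answer both questions. We propose Gradual Sign-Flipping, in which a worker sees every sign that it sends and nevertheless gains little by dropping out. We prove that its trade-off between rounds and learning error is optimal up to an absolute constant, and that any further improvement implies infinitely-often OT.

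Several ideas come from the study of fairness in cryptography. Revealing a bit through slightly biased coins goes back to Luby et al. [1983]. Dropout attacks on $R$-round coin flipping achieve bias of order $1/\sqrt R$ by a martingale argument [Cleve and Impagliazzo, 1993]. Our problem has a different answer, which moves from $1/\sqrt R$ to $1/R$ as the number of workers grows. The improvement comes from giving large weights to rare transcripts. The lower bound is also more demanding, since the master node sees the dropouts and their pattern must not reveal the direction of the attack. For coin flipping with a fixed number of rounds, beating $1/\sqrt R$ implies infinitely-often key agreement [Haitner et al., 2018a], through the efficient forecasters of Haitner et al. [2018b]. Haitner et al. [2019] derive OT from private computation of XOR. We adopt the idea of forecasting, and reach OT by a spectral argument.

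The paper makes three contributions.

- We construct a mechanism that decouples DP from Byzantine-robustness using only one-way functions. Against dropouts it needs no cryptography and is $(\epsilon,0)$-DP over the whole training process.
- We construct a matching dropout attack on every interactive protocol. The attackers use honest coins and do not communicate.
- We show that this attack can be run in polynomial time against computationally private protocols, unless infinitely-often OT exists.

## 2 Problem Formulation

There are one master node and $K$ workers. Worker $k$ holds a data set $\zeta_k$ and has the cost $f_k(x)=f(x,\zeta_k)$. No relation between the data sets is assumed. An unknown set $\mathcal B$ of at most $b<K/2$ workers, fixed before training, is Byzantine. The others form the set $\mathcal R$ of regular workers. We write $\alpha=b/K$ and consider
$$
\min_{x\in\mathbb R^d,\ \|x\|\le 1}\ F(x):=\frac1{|\mathcal R|}\sum_{k\in\mathcal R}f_k(x). \tag{1}
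$$
The *learning error* of an output $\hat x$ in the unit ball is $\mathbb EF(\hat x)-\min F$.

In each step of a protocol, the master node sends a request to a worker of its choice, and receives an upload or observes silence. Parallel communication can be serialized in this way. The protocol has *$R$ rounds* if every worker is addressed at most $R$ times. Messages may have any length, and all parties have independent private coins. The master node follows the protocol.

In a *Byzantine attack*, the workers in $\mathcal B$ collude and behave arbitrarily. They know all data and all past messages, but not the private coins of the master node. In a *dropout attack*, a worker in $\mathcal B$ runs the regular program on data of its choice. After computing an upload, it may withhold it and stay silent from then on. Dropouts remain possible even if every upload is perfectly verified.

### 2.1 Differential Privacy (DP)

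Throughout, $0<\epsilon\le1$. We protect the entire data set of a worker over the entire execution.

**Definition 1.** Let worker $k$ follow the protocol, and let $O$ be the joint view of the master node and all other workers. The protocol is *$(\epsilon,0)$-DP* if
$$
\Pr[A(O)=1\mid\zeta_k]\le e^\epsilon\Pr[A(O)=1\mid\zeta_k'] \tag{2}
$$
for all $k,\zeta_k,\zeta_k'$, all algorithms $A$, and all fixed strategies of the other workers. It is *computationally $\epsilon$-DP* if (2) holds up to a negligible additive term whenever $A$ and these strategies are efficient.

Here *efficient* means probabilistic polynomial time in a security parameter $\kappa$. In computational statements, $K,b,d,\epsilon,R$ and a finite set of possible data are fixed while $\kappa\to\infty$. Subgradients are efficiently computable, and real numbers are rounded to $\kappa$ bits.

### 2.2 Cryptographic Tools

In OT, a sender holds two bits and a receiver obtains the one it chooses. The sender does not learn the choice, and the receiver does not learn the other bit. We consider parties who follow the protocol. *Infinitely-often OT* is correct and secure for all $\kappa$ in some infinite set. We use two known results.

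**Fact 1** [Håstad et al., 1999; Naor, 1991; Goldreich et al., 1991]. If one-way functions exist, there is a two-message commitment scheme that is computationally hiding and statistically binding. Given the receiver's first message, every NP statement has a three-message public-coin proof with negligible soundness error that is computational zero-knowledge for an honest verifier.

**Fact 2** [Wullschleger, 2007]. There is a constant $c_0>0$ with the following property. Suppose that an efficient protocol implements OT on random inputs with error at most $c_0$, and that each party has efficient advantage at most $c_0$ in guessing the other's secret bit. Then OT exists. The reduction preserves the security parameter, so it applies on any infinite set of values of $\kappa$.

## 3 Algorithm Development

### 3.1 Dropouts in Sign-Flipping

Sign-Flipping, or randomized response, replaces a sign $s$ by a random sign with mean $s\tanh(\epsilon/2)$. The master node divides by $\tanh(\epsilon/2)$ to remove the bias. Suppose that silence counts as zero. A worker who takes $s=1$, flips honestly and withholds every $-1$ contributes at least $1/\epsilon$ on average. We therefore spread the information over many uploads, only one of which can be seen and then withheld.

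### 3.2 Gradual Sign-Flipping Mechanism

The mechanism has an integer length $n\ge1$ and a real parameter $m\in[1,n]$. Set
$$
L=\big\lceil2\sqrt{n/m}\,\big\rceil,\qquad N=\lceil 2L/\epsilon\rceil+1,\qquad \omega=\frac{\pi}{2L},\qquad \rho=\frac1{\sqrt{1-N^{-2}}\,\cos\omega}.
$$

**Plain version.** The worker holds a sign $s$ and draws $r_1,\dots,r_n$ uniformly from $\{0,\dots,2N-1\}$. For $j=1,2,\dots$, the master node sends a fresh uniform $r_j'$ from the same set, and the worker uploads
$$
y_j=\begin{cases}s,&\text{if }(r_j+r_j')\bmod 2N\le N,\\-s,&\text{otherwise.}\end{cases} \tag{3}
$$
Thus $y_j$ has mean $s/N$, and the worker cannot foresee it. Let $S_j=y_1+\dots+y_j$. The mechanism stops when $|S_j|=L$, when $j=n$, or when the worker is silent. Define
$$
c_j=\rho^j\cos\big(\omega(|S_{j-1}|+1)\big), \tag{4}
$$
with $c_j=0$ if the walk has already reached $\pm L$. The master node outputs
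$$
Y=\frac1\gamma\sum_{j\text{ received}}c_jy_j,\qquad\text{where}\quad\gamma=\frac1N\sum_{j=1}^n\mathbb E\,c_j. \tag{5}
$$
The expectation in $\gamma$ refers to a regular worker, and by symmetry it does not depend on $s$.

**Verified version.** The worker first commits to $(s,r_1,\dots,r_n)$. With each $y_j$, it proves that (3) holds for the committed values, using Fact 1. The proof is completed before $r'_{j+1}$ is sent, and a failed proof counts as silence. This version uses at most $2n+1$ uploads.

**Remark 1.** Long walks are exponentially rare, and the factor $\rho^j$ offsets their rarity. The signal therefore grows linearly in $n$, while the expected weight of a withheld sign stays bounded. A larger $m$ reduces the influence of an attacker and increases the variance.

### 3.3 Learning Algorithm

Each worker reports the sign of a random projection of its subgradient, a device familiar from private mean estimation [Duchi et al., 2013; Cheu et al., 2021]. Let $a_d=\mathbb E|u_1|\ge1/\sqrt{3d}$, where $u$ is uniform on the unit sphere.

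**Algorithm 1.** *Input:* step size $\eta$ and parameters $n,m$. *Initialize:* $x^1=0$. For $t=1,\dots,\lceil K/2\rceil$:

1. The master node draws a worker $k$ uniformly from those not yet used. It sends $x^t$ and a fresh uniform unit vector $u^t$.
2. The worker computes $g\in\partial f_k(x^t)$. It sets $\tilde g=\pm g/\|g\|$ with probabilities $(1\pm\|g\|)/2$, using any unit vector if $g=0$. It sets $s=\operatorname{sign}\langle u^t,\tilde g\rangle$.
3. The two run Gradual Sign-Flipping on $s$, with output $Y^t$.
4. The master node sets $\hat g^t=Y^tu^t/a_d$ and projects $x^t-\eta\hat g^t$ onto the unit ball to obtain $x^{t+1}$.

*Output:* the average $\hat x$ of $x^1,\dots,x^{\lceil K/2\rceil}$.

## 4 Theoretical Analysis

All proofs are in the appendices. The letter $C$ denotes absolute constants. We write
$$
\Gamma=\frac{b^2}{KR},\qquad \ell(u)=\min\{R,\ \ln(e+u)\},\qquad
\mathcal E^*=\min\Big\{1,\ \alpha+\frac{\alpha}{\epsilon\sqrt{R\,\ell(\Gamma)}}\Big\}.
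$$

**Assumption 1 (Convexity and Bounded Subgradient).** Every $f(\cdot,\zeta)$ is convex, and its subgradients on the unit ball have norm at most $1$.

### 4.1 DP Guarantee

**Theorem 1.** Algorithm 1 with the plain mechanism is $(\epsilon,0)$-DP. If one-way functions exist, Algorithm 1 with the verified mechanism is computationally $\epsilon$-DP.

### 4.2 Convergence Analysis

The next two theorems hold for the plain version under any dropout attack. They also hold, up to negligible additive terms, for the verified version under any Byzantine attack, efficient or not.

**Theorem 2 (Influence of a Worker).** Condition on everything that precedes a run of the mechanism. A regular worker with sign $s$ has $\mathbb EY=s$. Every worker has $|\mathbb EY|\le\beta$ and $\mathbb EY^2\le v^2$, where
$$
\beta=1+\frac{108}{\epsilon\sqrt{nm}},\qquad v=\frac{Ce^{m/2}}{\epsilon\sqrt m}.
$$

For example, take $m=1$ and $n=\lceil\epsilon^{-2}\rceil$. An attacker then counts as $O(1)$ regular workers, and the variance has the same order as in ordinary Sign-Flipping. This choice does not require knowing $b$.

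**Theorem 3 (Convergence).** Suppose that Assumption 1 holds. For $R\ge3$, take $n=\lfloor(R-1)/2\rfloor$ and $m=\min\{n,\ln(e+\Gamma/d)\}$. For $R\le2$, use ordinary Sign-Flipping in step 3. With a suitable step size, Algorithm 1 has $R$ rounds and satisfies
$$
\mathbb EF(\hat x)-\min F\le C\Big(\frac1\epsilon\sqrt{\frac dK}+\alpha+\frac{\alpha}{\epsilon\sqrt{R\,\ell(\Gamma/d)}}\Big). \tag{6}
$$

The first term is the usual cost of local privacy, and the second is the usual cost of Byzantine workers on non-i.i.d. data. Only the third couples the two.

### 4.3 Optimality

The lower bounds use the cost $f(x,z)=-zx_1$ with data $z\in\{-1,0,1\}$.

**Theorem 4 (Dropout Attack).** Let $b\ge2^{11}\sqrt{KR}$. For every $(\epsilon,0)$-DP protocol with $R$ rounds, there are data and a dropout attack under which the learning error is at least $2^{-10}\mathcal E^*$.

**Theorem 5 (Necessity of OT).** Let $b\ge2^{11}\sqrt{KR}$, and consider an efficient, computationally $\epsilon$-DP protocol with $R$ rounds. Suppose that for all data and every efficient dropout attack, the limit superior of its learning error as $\kappa\to\infty$ is less than $2^{-10}\mathcal E^*$. Then infinitely-often OT exists.

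If $b\ge2^{11}d\sqrt{KR}$, then $\Gamma/d\ge\sqrt\Gamma$. Hence $\ell(\Gamma/d)\ge\ell(\Gamma)/2$, and $\sqrt{d/K}\le\alpha R^{-1/2}\Gamma^{-1/4}\le C\alpha/\sqrt{R\,\ell(\Gamma)}$. The error never exceeds $2$, so the bounds match.

**Corollary 1.** Let $b\ge2^{11}d\sqrt{KR}$.

1. Under Assumption 1, the minimax learning error of $(\epsilon,0)$-DP protocols with $R$ rounds against dropout attacks is $\Theta(\mathcal E^*)$.
2. If one-way functions exist, error $O(\mathcal E^*)$ is attainable with computational $\epsilon$-DP against all Byzantine attacks. Attaining error below $2^{-10}\mathcal E^*$ implies infinitely-often OT.

In this regime, for small $\alpha$ and without OT, the error is $O(\alpha)$ exactly when
$$
R\gtrsim\frac1\epsilon+\frac1{\epsilon^2\ln\Gamma}.
$$
The exception for OT cannot be removed. The protocol of Ambainis et al. [2004] hides the flipped sign from the worker, and gives $\beta=O(1)$ with a constant number of uploads.

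## 5 Conclusions

Interaction removes the coupling between DP and Byzantine-robustness, at a rate that we determine up to constants when the Byzantine workers dominate the error. One-way functions attain this rate, and a faster rate implies infinitely-often OT. Our results concern convex costs and an honest-but-curious master node. It remains open to extend Theorem 5 to parameters that grow with $\kappa$, and to find the exact logarithmic factor in (6) when $b$ is smaller than $d\sqrt{KR}$.

## A Proof of Theorem 1

Since $r_j$ is uniform, $y_j$ has mean $s/N$ given $r_j'$ and all earlier messages. A complete sequence of uploads therefore has probability $\prod_j(1+sy_j/N)/2$. If its sum is $S$, the ratio of its probabilities under $s=1$ and $s=-1$ is $\big(\frac{N+1}{N-1}\big)^S$. Since $|S|\le L$,
$$
|S|\ln\frac{N+1}{N-1}\le\frac{2L}{N-1}\le\epsilon. \tag{7}
$$
Each worker runs the mechanism at most once, and its data enter only through the law of $s$. This proves (2).

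In the verified version, first replace the worker's proofs by simulated ones, and then its commitments by commitments to zero. By Fact 1, both changes are computationally undetectable. The resulting view is an efficient randomized function of the plain view, so (2) holds up to a negligible term. ∎

## B Proof of Theorem 2

Consider the plain version. Imagine that all the $r'_j$ are drawn, so that (3) and (4) define $y_j$ and $c_j$ even after a dropout. Given everything before $r_j'$ is drawn, $y_j$ has mean $s/N$. Thus (5) gives $\mathbb EY=s$ for a regular worker.

Define
$$
H_j=\rho^j\cos(\omega S_j)\Big(\frac{N-1}{N+1}\Big)^{sS_j/2},
$$
stopped at the value $0$ once $|S_j|=L$. For both $y=\pm1$,
$$
\Big(1+\frac{sy}N\Big)\Big(\frac{N-1}{N+1}\Big)^{sy/2}=\sqrt{1-N^{-2}}.
$$
Also $\cos(\omega(S+1))+\cos(\omega(S-1))=2\cos\omega\cos(\omega S)$. Hence $H$ is a nonnegative martingale with $H_0=1$. By (7), its last factor lies in $[e^{-1/2},e^{1/2}]$, and we obtain
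$$
\frac{H_{j-1}}{2\sqrt e}\,\mathbf 1\{|S_{j-1}|\le L-2\}\ \le\ c_j\ \le\ \sqrt e\,H_j. \tag{8}
$$
The left inequality uses $\sin(\omega(i-1))\ge\frac12\sin(\omega i)$ for $i=L-|S_{j-1}|\ge2$.

If $H_n>0$, the walk never reaches $\pm L$, and each visit to $\pm(L-1)$ directly follows a visit to $\pm(L-2)$. At least $n/2$ of the indicators in (8) then equal one. By the martingale property,
$$
N\gamma\ge\frac1{2\sqrt e}\,\mathbb E\Big[H_n\sum_{j=1}^n\mathbf 1\{|S_{j-1}|\le L-2\}\Big]\ge\frac n7. \tag{9}
$$

Let $\tau$ be the last index for which $r'_\tau$ is sent, with $c_0=0$ if there is none. The event $\{j\le\tau\}$ is decided before $r_j'$ is drawn. We have
$$
\gamma Y=\sum_{j\le\tau}c_j\Big(y_j-\frac sN\Big)+\frac sN\sum_{j\le\tau}c_j-c_\tau y_\tau\mathbf 1\{y_\tau\text{ is withheld}\}. \tag{10}
$$
The first term has mean zero. The mean of the second is at most $\gamma$ in absolute value. By (8) and optional stopping, $\mathbb Ec_\tau\le\sqrt e$. Since $N\le3L/\epsilon\le9\sqrt{n/m}/\epsilon$, (9) gives
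$$
|\mathbb EY|\le1+\frac{7\sqrt e\,N}{n}\le1+\frac{108}{\epsilon\sqrt{nm}}.
$$

For the second moment, use $-\ln\cos\omega\le0.6\,\omega^2$ on $[0,\pi/4]$ and $N\ge2L$. These give $\rho^n\le e^{2n/L^2}\le e^{m/2}$ and $n/N^2\le m$. By (8), $\mathbb Ec_j^2\le\rho^n\mathbb Ec_j\le\sqrt e\,e^{m/2}$. Bounding the three terms of (10) separately,
$$
\mathbb EY^2\le\frac3{\gamma^2}\Big(2+\frac n{N^2}\Big)\sum_j\mathbb Ec_j^2\le\frac{CN^2}{n}(2+m)e^{m/2}\le\frac{Ce^m}{\epsilon^2m}.
$$

In the verified version, except with negligible probability, the commitment has at most one opening and no false statement is accepted. If it has no valid opening, then $Y=0$. Otherwise the accepted signs obey (3) for values fixed before $r'_1$, and acceptance of $y_j$ is decided before $r'_{j+1}$. The analysis above applies. Since $|Y|$ is bounded independently of $\kappa$, the exceptional event changes both moments negligibly. ∎

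## C Proof of Theorem 3

Let $x^*$ solve (1), let $T=\lceil K/2\rceil$, and take $\eta=1/(v\sqrt{3dT})$. Nonexpansiveness of the projection and $\mathbb E\|\hat g^t\|^2\le3dv^2$ give
$$
\frac1T\sum_{t=1}^T\mathbb E\langle\hat g^t,x^t-x^*\rangle\le\frac1{2\eta T}+\frac{3\eta dv^2}2=v\sqrt{3d/T}. \tag{11}
$$

Condition on the past and on the chosen worker $k$. If $k$ is regular, then $\mathbb E[su^t]=a_dg$, so the inner product has mean at least $f_k(x^t)-f_k(x^*)$. If $k$ is Byzantine, apply Theorem 2 conditionally on $u^t$. The mean is then at least $-\beta\,\mathbb E|\langle u^t,x^t-x^*\rangle|/a_d\ge-2\beta$.

We handle sampling without replacement by uniform convergence, as in Shamir [2016]. Put $\phi_k(x)=\mathbf 1\{k\in\mathcal R\}(f_k(x)-f_k(x^*))$. The set $U_t$ of unused workers is a uniformly random set of size at least $K/2$. The process
$$
x\mapsto\frac1{|U_t|}\sum_{k\in U_t}\phi_k(x)-\frac1K\sum_{k=1}^K\phi_k(x)
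$$
vanishes at $x^*$. By Hoeffding's inequality for sampling without replacement, its increments are sub-Gaussian with parameter $\|x-x'\|/\sqrt{|U_t|}$. By Dudley's entropy bound, its supremum norm on the unit ball has mean at most $C\sqrt{d/K}$. Since $|\mathcal R|\ge K/2$,
$$
\mathbb E\langle\hat g^t,x^t-x^*\rangle\ge\tfrac12\,\mathbb E[F(x^t)-F(x^*)]-C\sqrt{d/K}-2\alpha\beta.
$$
With (11), convexity and $v\ge1$, the learning error is at most $4\alpha\beta+Cv\sqrt{d/K}$.

For $R\le2$, ordinary Sign-Flipping has $\beta,v\le3/\epsilon$, which gives (6). For $R\ge3$, we have $n\ge R/4$, $m\ge\ell(\Gamma/d)/4$, and
$$
e^{m/2}\sqrt{d/K}\le\sqrt{ed/K}+\alpha/\sqrt R.
$$
Substituting the values from Theorem 2 gives (6). ∎

## D Proof of Theorem 4

First give $z=1$ to $b$ workers, $z=-1$ to $b$ others, and $z=0$ to the rest, and let everyone follow the protocol. Either of the first two groups may be the Byzantine one. The corresponding errors are $\frac b{K-b}\mathbb E(1\pm\hat x_1)$, so one of them is at least $\alpha$.

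Now put $\ell=\ell(\Gamma)$ and
$$
\theta=\frac\epsilon2,\qquad\lambda=2\sqrt{R\ell},\qquad p=\frac\alpha8,\qquad\nu=\min\Big\{\frac12,\frac p{8\lambda\theta}\Big\}=\min\Big\{\frac12,\frac{\alpha}{64\,\epsilon\sqrt{R\ell}}\Big\}.
$$
It suffices to force the error $\nu/8$, since $\max\{\alpha,\nu/8\}\ge2^{-10}\mathcal E^*$.

**Step 1: A reference experiment.** Pad the protocol to $T=KR$ steps, and let each request carry its step number. Give the workers independent uniform signs $z_k$. At step $t$, draw a fresh fair bit $\xi_t$. The addressed worker, if it is still active, uploads when $\xi_t=1$ and drops out when $\xi_t=0$. The symbol $\mathbb E$ refers to this experiment.

Fix a worker $k$ and suppress it from the notation. Let $C_t$ indicate that step $t$ addresses $k$ while it is active, and let $D_t=C_t\xi_t$ indicate an upload. We use the following $\sigma$-fields.

- $\mathcal H_t$ is generated by all data, all random tapes and $\xi_1,\dots,\xi_t$.
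- $\mathcal W_t$ is the view of worker $k$ after the request of step $t$ and before $\xi_t$. Its view after the step is $\mathcal W_t^+=\mathcal W_t\vee\sigma(D_t)$.
- $\mathcal O_t$ is the joint view of all other parties after step $t$, including their data and tapes.

Only the following four properties will be used.

**(P1)** The fields increase with $t$. We have $\mathcal W_t^+\subseteq\mathcal W_{t+1}\subseteq\mathcal H_t$ and $\mathcal O_t\subseteq\mathcal H_t$, and $\mathcal O_t$ contains the field $\mathcal W_t^+$ of every other worker. The bit $\xi_t$ is independent of $\mathcal H_{t-1}$. The variable $C_t$ is measurable for both $\mathcal W_t$ and $\mathcal O_{t-1}$, and $D_t$ is measurable for $\mathcal O_t$.

**(P2)** If $X$ is bounded and $\mathcal H_{t-1}$-measurable, then $\mathbb E[X|\mathcal O_t]=\mathbb E[X|\mathcal O_{t-1}]$ on $\{D_t=0\}$.

**(P3)** The martingale $M_t=\mathbb E[z_k|\mathcal O_t]$ has $M_0=0$ and $|M_t|\le\theta$.

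**(P4)** If $X$ is bounded and $\mathcal W_t^+$-measurable, then so is $\mathbb E[X|\mathcal O_t]$.

Property (P1) is immediate. Property (P2) holds because on $\{D_t=0\}$ the others' new view is a function of their old view and $\xi_t$.

For (P3), consider the event $\{D_t=1\}$. There the law of the others' view is its law with $k$ regular, multiplied by $2^{-j}$, where $j$ is the number of uploads of $k$ so far. So (2) gives
$$
\mathbb E[ZD_t(1\pm z_k)]\le e^\epsilon\,\mathbb E[ZD_t(1\mp z_k)] \tag{12}
$$
for every $\mathcal O_t$-measurable $Z\in[0,1]$. Thus $|M_t|\le\tanh(\epsilon/2)\le\theta$ on $\{D_t=1\}$, while $M_t=M_{t-1}$ elsewhere.

Property (P4) holds because two parties with independent inputs and coins are conditionally independent given the messages between them. The conditional expectation is then a function of the messages on the link of worker $k$.

**Step 2: The attack.** By (P4), $M_t$ agrees on $\{D_t=1\}$ with a $\mathcal W_t$-measurable variable $M_t'\in[-\theta,\theta]$. Hence the worker knows $\Delta_t=C_t(M_t'-M_{t-1})$ before deciding whether to upload. By (P2), $M_t-M_{t-1}=\xi_t\Delta_t$. Since $M$ is a martingale and $\xi_t$ is independent of $\mathcal H_{t-1}$,
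$$
\mathbb E[\Delta_t|\mathcal O_{t-1}]=0. \tag{13}
$$

Let $V_t=\sum_{i\le t}|M_i-M_{i-1}|$ and $\tilde\Delta_t=\Delta_t\mathbf 1\{V_{t-1}\le\lambda\theta\}$. For $a\in\{\pm1\}$, define
$$
\sigma_t=p-\nu\sum_{i\le t}\xi_i\big(|\tilde\Delta_i|+a\tilde\Delta_i\big),\qquad q_t=\frac{\nu\big(|\tilde\Delta_t|+a\tilde\Delta_t\big)}{\sigma_{t-1}}.
$$
We have $\sum_{i<t}\xi_i|\tilde\Delta_i|+|\tilde\Delta_t|\le(\lambda+2)\theta\le2\lambda\theta\le p/(4\nu)$. Thus $\sigma_t\ge p/2$, and $q_t$ is a $\mathcal W_t$-measurable number in $[0,1]$.

In *experiment $a$*, each worker is independently Byzantine with probability $p$. A Byzantine worker takes a uniform sign and drops out at step $t$ with probability $q_t$. A regular worker has a sign with mean $a\nu/(1-p)$.

**Step 3: The likelihood.** Let $U=\sum_tC_t$. The survival probabilities telescope, since $1-q_t=\sigma_t/\sigma_{t-1}$ when $\xi_t=1$. Hence experiment $a$ has density $\prod_kW_k^a$ with respect to the reference experiment, where
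$$
W^a=\begin{cases}2^U(1-p+a\nu z_k+\sigma_T),&\text{if }k\text{ stays active},\\2^U\nu\big(|\tilde\Delta_t|+a\tilde\Delta_t\big),&\text{if }k\text{ drops out at step }t.\end{cases}
$$
Put $w^a=\mathbb E[W^a|\mathcal O_T]$, $\tilde V=\sum_t\xi_t|\tilde\Delta_t|$ and $\tilde M=\sum_t\xi_t\tilde\Delta_t$. The last two are functions of the path of $M$. In the case of a dropout, apply (P2) at steps $t,\dots,T$ and then (13). This gives
$$
w^a=\begin{cases}2^U\big(1-\nu\tilde V+a\nu(M_T-\tilde M)\big),&\text{if }k\text{ stays active},\\2^U\nu\,\mathbb E\big[|\tilde\Delta_t|\,\big|\,\mathcal O_{t-1}\big],&\text{if }k\text{ drops out at step }t.\end{cases} \tag{14}
$$

By (P4) and (P1), both $W_k^a$ and $w_k^a$ are measurable for the field $\mathcal O_T$ of every other worker. We can therefore replace the factors one at a time:
$$
\mathbb E\Big[Z\prod_{k\in\mathcal S}W_k^{a_k}\Big]=\mathbb E\Big[Z\prod_{k\in\mathcal S}w_k^{a_k}\Big] \tag{15}
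$$
for all signs $a_k$, whenever $Z$ is bounded and measurable for the field $\mathcal O_T$ of each $k\in\mathcal S$.

Let $w_k^0=(w_k^++w_k^-)/2$. Let $P^a$ be the measure with density $\prod_kw_k^a$, for $a\in\{+,-,0\}$. By (15), these are probability measures, and $P^\pm$ give the event $\{\hat x_1>0\}$ the same probabilities as the two experiments do.

**Step 4: The experiments are close.** Write $w_k^a=w_k^0(1+ah_k)$. By (14), $h_k=0$ outside the event $G_k$ that $k$ stays active and $V_T>\lambda\theta$. Since $\tilde M$ is a stopped value of $M$ and $\nu\tilde V\le1/2$, we also have $|h_k|\le4\nu\theta$.

If $\ell=R$, then $V_T\le2R\theta=\lambda\theta$, so $P^+=P^-$. Suppose now that $\ell=\ln(e+\Gamma)$.

On $G_k$ we have $w_k^0\le2^U$. Applying (15) to the other workers gives $P^0(G_k)\le P'(V_T>\lambda\theta)$. Here $P'$ is the experiment in which $k$ has a uniform sign and never drops out, while every other worker behaves as in Step 2 with its own uniform $a$.

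The density of $P'$ on $\mathcal H_{t-1}$ is $\mathcal O_{t-1}$-measurable, so (13) also holds under $P'$. Thus $X_t=M_t/\theta$ is a $P'$-martingale in $[-1,1]$ with at most $R$ nonzero increments $\delta_t$. Let $Q_t=\sum_{i\le t}\delta_i^2$. Since $e^{\delta^2/4}\le1+\delta^2/2$ for $|\delta|\le2$,
$$
\mathbb E'\big[(2-X_t^2)e^{\delta_t^2/4}\,\big|\,\mathcal O_{t-1}\big]\le\mathbb E'\big[2-X_t^2+\delta_t^2\,\big|\,\mathcal O_{t-1}\big]=2-X_{t-1}^2.
$$
So $(2-X_t^2)e^{Q_t/4}$ is a supermartingale, and $\mathbb E'e^{Q_T/4}\le2$. By Cauchy–Schwarz, $V_T\le\theta\sqrt{RQ_T}$. Hence $P^0(G_k)\le2e^{-\lambda^2/(4R)}=2e^{-\ell}$, and
$$
\sum_k\mathbb E_{P^0}h_k^2\le32K\nu^2\theta^2e^{-\ell}\le\frac{\Gamma e^{-\ell}}{512}\le\frac1{512}.
$$
The Hellinger affinity of $P^+$ and $P^-$ is $\mathbb E_{P^0}\prod_k\sqrt{1-h_k^2}\ge1-1/512$. Their total variation distance is therefore at most $\sqrt{2/512}=1/16$.

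**Step 5: The learning error.** By Step 4, in one of the two experiments $a\hat x_1\le0$ has probability at least $15/32$. By Markov's inequality, $|\mathcal B|>b$ has probability at most $1/8$. The assumption $\Gamma\ge2^{22}$ gives $K\nu^2\ge64$. By Chebyshev's inequality, $a\sum_{k\in\mathcal R}z_k<K\nu/2$ then has probability at most $1/16$.

With probability at least $9/32$, we therefore have both $|\mathcal B|\le b$ and $F(\hat x)-\min F\ge\nu/2$. By averaging, some fixed data and some fixed $\mathcal B$ with $|\mathcal B|\le b$ give a learning error above $\nu/8$. ∎

## E Proof of Theorem 5

Assume that infinitely-often OT does not exist. We construct a limit experiment that contains only efficiently computable information, and verify (P1)–(P4) in it.

### E.1 The Limit Experiment

Take the reference experiment of Appendix D. Let $O$ be one of the finitely many views or global states defined there. A *test* of $O$ is a random variable $\Pr[A(1^\kappa,O)=1\mid O]$, where $A$ is an efficient algorithm. There are countably many tests. By compactness, their joint laws on $[0,1]^{\mathbb N}$ converge weakly along an infinite set $I$ of values of $\kappa$.

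In the limit space, define the field of a view to be generated by its tests and the null sets. Independence and continuous identities among tests pass to the limit.

Every $[0,1]$-valued variable in the field of a view is an $L^2$ limit of tests of that view. Indeed, it can be approximated by continuous functions of finitely many tests, and hence by Bernstein polynomials with dyadic coefficients in $[0,1]$. Such a polynomial is itself a test: run each algorithm a fixed number of times, and accept with the probability indexed by the counts.

Property (P1) passes to the limit. For a test $Z$ of the others' view at time $t$, we have
$$
(1-D_t)Z=(1-D_t)\big(\xi_tZ_1+(1-\xi_t)Z_0\big)
$$
for two tests $Z_0,Z_1$ of their view at time $t-1$. This gives (P2). Computational DP gives (12) for tests in the limit, and approximation extends it to all $Z$. This gives (P3).

For (P4), regard the first $t$ steps as a two-party protocol. Alice plays worker $k$, and Bob plays everyone else. Their limit fields are $\mathcal W_t^+$ and $\mathcal O_t$, so (P4) follows from Lemma 2 below.

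### E.2 Two Lemmas on OT

The first lemma follows the construction of OT from a noisy channel by Crépeau and Kilian [1988].

**Lemma 1.** For every $\mu\in(0,1)$ there is $\eta>0$ with the following property. Suppose that an efficient protocol gives signs $x$ to Alice and $y$ to Bob, and that
$$
\limsup_{\kappa\in I}\big|\mathbb E[(xy-\mu)Z]\big|\le\eta
$$
for every bit $Z$ efficiently computed from the view of one party. Then OT exists on $I$.

*Proof.* Run the protocol independently in $B$ blocks of $2j$ runs, and write $e_i=x_iy_i$ within a block. Alice announces all products $x_1x_i$, so Bob learns all $e_1e_i$. Call a block *clean* if its $e_i$ are equal, and *balanced* if they sum to zero. Bob can recognize both types.

He picks a random clean block and a random balanced block, and sends their indices with the clean one in the position of his choice. If a type is missing, he sends a random pair of distinct indices. Alice masks her two bits by the signs $x_1$ of the two blocks. Bob unmasks the chosen bit with $y_1$.

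Suppose first that the $e_i$ are i.i.d. with mean $\mu$ and independent of the runs seen by the party under consideration. By symmetry among blocks, the indices reveal nothing to Alice. In a balanced block, $e_1$ is uniform given the products $e_1e_i$, so the other bit is hidden from Bob. In a clean block, $e_1=-1$ has probability at most $\big(\frac{1-\mu}{1+\mu}\big)^{2j}$. Choose $j$ and then $B$ so that the error and both advantages are below $c_0/2$.

Each of these three quantities is determined by an efficient procedure applied to one party's runs and to the $e_i$. Replacing the real $e_i$ by independent ones, one at a time, changes it by $O(jB\eta)$ for large $\kappa\in I$. For small $\eta$, Fact 2 applies. ∎

**Lemma 2.** Let $P$ and $Q$ be the conditional expectations onto the limit fields of Alice and Bob in an efficient two-party protocol. If OT does not exist on $I$, then $QX=PQX$ for every square-integrable $X$ in Alice's field.

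*Proof.* The operator $A=PQP$ is self-adjoint with spectrum in $[0,1]$. For $X$ in Alice's field,
$$
\|QX-PQX\|_2^2=\langle X,(A-A^2)X\rangle.
$$
If the conclusion fails, the spectrum therefore contains a point $\sigma^2$ with $0<\sigma<1$. We construct OT from this point.

Take a unit vector $X$ in the spectral subspace of a short interval around $\sigma^2$. It lies in Alice's field and is orthogonal to the constants. Put $Y=QX/\sigma$. Then $PY$ is close to $\sigma X$, and $\|Y\|_2$ is close to $1$. After approximation and normalization we obtain, for any $\delta>0$, variables $X$ and $Y$ with mean zero and variance one such that
$$
\|QX-\sigma Y\|_2\le\delta,\qquad\|PY-\sigma X\|_2\le\delta. \tag{16}
$$
Here $X$ is an affine function of a test of Alice, and $Y$ is an affine function of a test of Bob. In particular, both are bounded.

Run the protocol $J$ times independently. Put $\bar X=J^{-1/2}\sum_jX_j$ and $\bar Y=J^{-1/2}\sum_jY_j$. For a function $\chi$, let $\chi_*(v)=\mathbb E\chi(\sigma v+\sqrt{1-\sigma^2}\,G)$, where $G$ is standard normal.

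*Claim.* Let $\chi$ be smooth with compact support, and let $\eta'>0$. If $\delta$ is small enough and then $J$ is large enough, every bit $Z$ efficiently computed from Bob's $J$ views satisfies
$$
\limsup_{\kappa\in I}\big|\mathbb E\big[Z\big(\chi(\bar X)-\chi_*(\bar Y)\big)\big]\big|\le\eta'. \tag{17}
$$

To prove the claim, first consider $\chi(u)=e^{\mathrm i\vartheta u}$, so that $\chi(\bar X)=\prod_je^{\mathrm i\vartheta X_j/\sqrt J}$. Let $q=Qe^{\mathrm i\vartheta X/\sqrt J}$. Approximate $q$ in $L^1$ by a continuous function $\tilde q$ of finitely many tests of Bob, with $|\tilde q|\le1$. Replace the factors by $\tilde q_j$ one at a time.

At the $j$th replacement, average the product of $Z$ and the remaining factors over the other runs. Those runs can be sampled efficiently. The result is thus a uniform limit of linear combinations of tests of Bob's $j$th view, and it has modulus at most one. In the limit, the replacement costs at most $\|q-\tilde q\|_1$. Letting $\tilde q\to q$, we bound the left side of (17), for every $Z$, by
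$$
\Big\|\prod_jq_j-e^{\mathrm i\vartheta\sigma\bar Y-\vartheta^2(1-\sigma^2)/2}\Big\|_1, \tag{18}
$$
computed in $J$ independent copies of the limit space. Since $X$ is bounded, Taylor expansion gives
$$
\prod_jq_j=\exp\Big(\frac{\mathrm i\vartheta}{\sqrt J}\sum_j(QX)_j-\frac{\vartheta^2}{2J}\sum_j\big(Q(X^2)-(QX)^2\big)_j+O(J^{-1/2})\Big).
$$
By (16) and independence, $J^{-1/2}\sum_j(QX)_j$ is within $\delta$ of $\sigma\bar Y$ in $L^2$. The average of the conditional variances tends to $1-\|QX\|_2^2$, which is within $2\delta$ of $1-\sigma^2$. Thus (18) is at most $2$, and its limit superior as $J\to\infty$ is at most $(|\vartheta|+\vartheta^2)\delta$. Fourier inversion and dominated convergence prove the claim. By (16), the claim also holds with the parties exchanged.

Now let $\mu=\tanh\frac\sigma{1-\sigma^2}$, and take $\eta$ from Lemma 1. Choose a nonzero smooth function $\psi$ with values in $[0,1]$, supported in an interval of positive numbers so close to $1$ that
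$$
\Big|\tanh\frac{\sigma uv}{1-\sigma^2}-\mu\Big|\le\frac\eta2\qquad\text{for }u,v\in\operatorname{supp}\psi. \tag{19}
$$
Alice sets $x=\pm1$ with probabilities $\psi(\pm\bar X)$, and $x=0$ otherwise. Bob obtains $y$ from $\bar Y$ in the same way. By estimating their tests through repeated runs, they can do this efficiently with an arbitrarily small error. Put
$$
\chi^0(u)=\psi(u)+\psi(-u),\qquad\chi^1(u)=\psi(u)-\psi(-u)-\mu\chi^0(u).
$$
The normal density with mean $\sigma v$ and variance $1-\sigma^2$ has ratio $e^{2\sigma uv/(1-\sigma^2)}$ between the points $u$ and $-u$. So (19) gives $|\chi^1_*(v)|\le\frac\eta2\chi^0_*(v)$ for $v\in\operatorname{supp}\psi$.

Let $Z$ be a bit that Bob computes efficiently. Apply the claim separately on $\{y=1\}$ and $\{y=-1\}$. Up to errors that can be made arbitrarily small, uniformly in $Z$,
$$
\mathbb E[(xy-\mu|xy|)Z]\approx\mathbb E\big[Z|y|\,\chi^1_*(y\bar Y)\big],\qquad\Pr[xy\ne0]\approx\mathbb E\big[|y|\,\chi^0_*(y\bar Y)\big].
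$$
By the central limit theorem, the last expression approaches a positive number that depends only on $\sigma$ and $\psi$. Therefore, for small $\delta$, large $J$ and all large $\kappa\in I$,
$$
\big|\mathbb E[(xy-\mu)Z\mid xy\ne0]\big|\le\eta.
$$
The same holds for Alice.

The parties announce $|x|$ and $|y|$, and repeat the construction until both are nonzero, at most $\kappa$ times. The failed attempts are independent of the successful one and can be sampled efficiently. Lemma 1 now gives OT on $I$, a contradiction. ∎

### E.3 Completing the Proof

Properties (P1)–(P4) hold in the limit space, so Steps 2–5 of Appendix D apply there. They give dropout probabilities $q_t$, each measurable for the worker's own field. Under them, the event
$$
|\mathcal B|\le b,\qquad a\sum_{k\in\mathcal R}z_k\ge K\nu/2,\qquad a\hat x_1\le0
$$
has probability at least $9/32$. This probability is the reference expectation of a fixed polynomial in the $q_t$ and finitely many efficiently computable bits. It therefore remains above $1/4$ when every $q_t$ is replaced by a sufficiently close test.

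Let each Byzantine worker run the algorithms of its tests, and drop out when one accepts. This is an efficient dropout attack. By weak convergence, the event has probability above $1/4$ under this attack for all large $\kappa\in I$. There are finitely many choices of data and of $\mathcal B$, so one of them gives a learning error of at least $\nu/8$ for infinitely many $\kappa$.

The bound $\alpha$ at the start of Appendix D holds for every protocol. Together, the two bounds contradict the assumed accuracy. ∎
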